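# Two-sided bounds on the distance between PLS and OLS regression in terms of a reweighted eigenvalue distribution

Claude

*Autonomous unpublished manuscript*

**Summary.** Del Val, Berrendero and Suárez bounded the relative squared distance between the partial least squares (PLS) estimator with $L$ components and the ordinary least squares (OLS) estimator. Their bound is a function of the moments of the eigenvalues of the regressor covariance matrix. We evaluate the same function after reweighting the eigenvalues through a fixed-point equation. This gives a strictly smaller bound, valid for every response. Our main result is that, in the Gaussian linear model, such a reweighting determines the distance. The reweighted quantity bounds the mean squared distance from above up to an absolute constant, and from below up to a factor of order $\log(L+1)$. This holds for every full-rank design, coefficient vector, noise level and number of components, and the logarithm cannot be removed. With $D$ regressors, there are spectra for which the moment bound, the sharp worst-case bound and the plug-in bound overestimate the mean by factors of order $DL$, $D$ and $L$, while the new bound has the correct order.

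**Keywords:** partial least squares, linear regression, conjugate gradients, Lewis weights

## 1 Introduction

Partial least squares (PLS) regression predicts a scalar response from a few linear combinations of the regressors, chosen for their covariance with the response. With $L$ components, it is least squares restricted to a Krylov subspace of order $L$ (Helland, 1988). Its iterates are therefore those of the conjugate gradient method for the normal equations, and they end at the ordinary least squares (OLS) estimator. In this paper we study $\Delta_L$, the squared distance between the fitted values of the two methods.

Del Val, Berrendero and Suárez (2023, Theorem 4) proved that $\Delta_L$ is at most $C_L$ times the squared norm of the OLS fit. The constant $C_L$ is computed from the number of regressors $D$ and the first $2L$ moments of the eigenvalues of their covariance matrix. The best constant in an inequality of this form is the value $W_L$ of a minimax polynomial problem on the spectrum (Greenbaum, 1979). That result settles the case of the least favorable response. It does not say how large the distance is for a response generated by the regression model.

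Less is known about this second question. Blazère, Gamboa and Loubes (2014a, 2014b) expressed the PLS residuals exactly as ratios of sums over subsets of the eigenvalues. These ratios are random, and they approximated the means of the resulting coefficients to first order, replacing the squared coordinates of the response by their expectations. For $\Delta_L$ this substitution gives an upper bound, which we call the plug-in bound. Precise limit theorems for conjugate gradients are available when the matrix comes from a sample covariance ensemble (Deift and Trogdon, 2019; Paquette and Trogdon, 2020). For general spiked ensembles, Ding and Trogdon (2021) reach about $D^{1/6}$ iterations. Those theorems are finer than ours where they apply, but they do not cover an arbitrary design.

We attach a deterministic *effective weight* to each eigenvalue, and let $\Phi_L$ be the moment expression of del Val et al. computed with these weights. Under Gaussian noise we prove that

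$$
\frac{c}{\log(L+1)}\,\Phi_L\;\le\;\mathbb E\,\Delta_L\;\le\;\frac{9\pi}{2}\,\Phi_L ,
$$

where $c>0$ is an absolute constant. Nothing is assumed about the spectrum, the dimension or the signal. The quantity $\Phi_L$ never exceeds the bounds on $\mathbb E\Delta_L$ obtained from $C_L$, from $W_L$ or by plugging in, and it can be smaller than all three by an unbounded factor. To our knowledge, no earlier bound of this generality has a matching lower bound.

Several tools are borrowed. In the absence of signal, the effective weights are the $\ell_1$ weights of Lewis (1978) for a subspace determined by the spectrum. We construct them by the iteration of Cohen and Peng (2015). Replacing random weights, one at a time, by self-consistent deterministic ones is the heuristic behind effective medium theory for resistor networks (Kirkpatrick, 1973). The tail estimates use a closure argument from reliability theory (Birnbaum, Esary and Marshall, 1966; Block and Savits, 1976).

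The rest of the paper proceeds as follows. Section 2 writes the distance as a weighted least squares problem, and Section 3 introduces the effective weights. The bounds are stated in Section 4, and their sharpness is examined in Section 5. Section 6 concludes. The longer proofs are collected in the Appendix.

## 2 Partial least squares as a weighted polynomial fit

Let $\mathbf X\in\mathbb R^{N\times D}$ be a fixed matrix of rank $D$, and let $\mathbf y\in\mathbb R^N$. Write $\Sigma=\mathbf X^\top\mathbf X$ and $\|b\|_\Sigma^2=b^\top\Sigma b$. Let $\lambda_1,\dots,\lambda_D>0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_1,\dots,u_D$. The estimator $\hat\beta^{(L)}_{\rm PLS}$ minimizes $\|\mathbf y-\mathbf Xb\|$ over the span of the vectors $\Sigma^l\mathbf X^\top\mathbf y$, $0\le l<L$. It equals $\hat\beta_{\rm OLS}$ once $L$ reaches the number $M$ of distinct eigenvalues, so we assume throughout that $1\le L<M$.

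Put $z_d=\sqrt{\lambda_d}\,u_d^\top\hat\beta_{\rm OLS}$. These are the coordinates of $\mathbf X\hat\beta_{\rm OLS}$ in an orthonormal basis of the column space of $\mathbf X$. Squares, products and inequalities of vectors are understood coordinatewise. Let $\Omega_L$ be the set of polynomials $Q$ of degree at most $L$ with $Q(0)=1$. Theorem 3 of del Val et al. (2023) states that

$$
\Delta_L:=\big\|\hat\beta^{(L)}_{\rm PLS}-\hat\beta_{\rm OLS}\big\|_\Sigma^2=F_L(z^2),
\qquad
F_L(w):=\min_{Q\in\Omega_L}\sum_{d=1}^Dw_d\,Q(\lambda_d)^2 .
\tag{1}
$$

For $w>0$, the normal equations express $F_L$ through the moments $\mu_l=\sum_dw_d\lambda_d^l$:

$$
F_L(w)=\mu_0-\mathbf c^\top\mathbf H^{-1}\mathbf c,\qquad \mathbf c=(\mu_l)_{l=1}^L,\qquad \mathbf H=(\mu_{k+l})_{k,l=1}^L .
\tag{2}
$$

The two constants mentioned in the introduction are

$$
C_L=F_L(\mathbf 1),\qquad W_L=\min_{Q\in\Omega_L}\max_dQ(\lambda_d)^2 .
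$$

The proofs require the analogue of (1) for other subspaces. Call a subspace $U\subseteq\mathbb R^D$ *admissible* if it contains a vector with no zero coordinate. For $w\ge0$ and $v\in\mathbb R^D$, define

$$
R_U(w;v)=\min_{p\in U}\sum_{d}w_d(v_d-p_d)^2,\qquad Y_d(w)=R_U(w;e_d),
$$

where $e_d$ is the $d$-th coordinate vector. These functions are nondecreasing and homogeneous of degree one in $w$. They depend only on the weights indexed by $J=\{d:e_d\notin U\}$.

PLS corresponds to the admissible subspace

$$
V=\{(P(\lambda_d))_{d=1}^D:\ \deg P\le L,\ P(0)=0\},
$$

since $F_L(w)=R_V(w;\mathbf 1)$. A nonzero polynomial of degree at most $L$ has fewer than $M$ roots. Hence $\dim V=L$, and $V$ contains neither $\mathbf 1$ nor any $e_d$.

For $w>0$, let $r=v-p$ be the residual at the minimizer. Let $\ell_d(w)$ be the $d$-th *leverage*, that is, the $d$-th diagonal entry of the $w$-orthogonal projection onto $U$. For $U=V$ it equals $w_d\,\phi_d^\top\mathbf H^{-1}\phi_d$, with $\phi_d=(\lambda_d,\dots,\lambda_d^L)^\top$. Finally, let

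$$
\eta_d=\min\Big\{\sum_{j\ne d}w_jp_j^2:\ p\in U,\ p_d=1\Big\}.
$$

This number is finite, does not depend on $w_d$, and is positive exactly when $d\in J$. The following standard identities are proved in the Appendix.

**Proposition 1.** *Let $U$ be admissible, $w>0$ and $R=R_U(w;v)$.*

1. *$R=\sum_dw_dr_d(v_d-p_d)$ for every $p\in U$, and $r_d=0$ for $d\notin J$.*
2. *$\ell_d=w_d/(w_d+\eta_d)$ and $\sum_d\ell_d=\dim U$. Also, $Y_d(w)=w_d(1-\ell_d)\le\eta_d$.*
3. *$r_d=b_d/(w_d+\eta_d)$, where $b_d$ does not depend on $w_d$. Also, $\partial R/\partial w_d=r_d^2$.*
4. *If $v\notin U$ and primes refer to $U'=U+\operatorname{span}\{v\}$, then*
$$
\frac{r_d^2}{R}=\frac1{w_d+\eta'_d}-\frac1{w_d+\eta_d}.
$$

## 3 Effective weights of the eigenvalues

Consider the Gaussian linear model

$$
\mathbf y=\mathbf X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2\mathbf I),\qquad \beta\sim N(\beta_0,\omega^2\mathbf I),
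\tag{3}
$$

with $\beta$ and $\epsilon$ independent, $\sigma>0$ and $\omega\ge0$. The case $\omega=0$ is the usual model with an arbitrary fixed coefficient vector. Under (3) the $z_d$ are independent, and $z_d/s_d\sim N(m_d,1)$, where

$$
s_d^2=\sigma^2+\omega^2\lambda_d,\qquad m_d=\sqrt{\lambda_d}\,u_d^\top\beta_0/s_d .
$$

**Definition 1.** The *effective weights* are the positive solution $\tau$ of

$$
\tau_d=s_d^2\,\min\Big\{1+m_d^2,\ \ e^{m_d^2}\big(1-\ell_d(\tau)\big)\Big\},\qquad d=1,\dots,D,
\tag{4}
$$

where the leverages are those of $V$. The *spectral weights* $\tau^0$ are the solution for $m_d=0$ and $s_d=1$, so that $\tau^0_d=1-\ell_d(\tau^0)$. We set

$$
\Phi_L=F_L(\tau),\qquad \Psi_L=F_L(\tau^0).
$$

An eigenvalue of high leverage is thus discounted, unless the signal keeps its coordinate $z_d$ away from zero.

To see that the definition makes sense, put $a_d=1+m_d^2$ and $\rho_d=e^{-m_d^2/2}$. For an admissible $U$, consider the map

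$$
T_U(w)_d=\min\big\{a_d,\ \rho_d^{-1}\sqrt{Y_d(w)}\big\}.
$$

The first two parts of the next proposition adapt arguments of Cohen and Peng (2015). The proof is in the Appendix.

**Proposition 2.** *Let $U$ be admissible.*

1. *$T_U$ has exactly one fixed point $\tau^U$ that is positive on $J$, and it vanishes outside $J$. The iterates of $T_U$ started at $a$ decrease to $\tau^U$. Each step at least halves $\max_{d\in J}\log(w_d/\tau^U_d)$.*
2. *If $K\ge1$, $0\le w\le a$ and $\rho_d^2w_d^2\le K\,Y_d(w)$ for all $d$, then $w\le K\tau^U$.*
3. *Let $U'\supset U$ with $\dim U'=\dim U+1$, and let $A=\{d:\tau^{U'}_d<\tau_d^U/2\}$. Then $\sum_{d\in A}\rho_d^2\tau^U_d\le2$.*

Let $S=\operatorname{diag}(s_1,\dots,s_D)$. The leverages of $V$ at the weights $s^2w$ are those of $SV$ at the weights $w$, and

$$
F_L(s^2w)=R_{SV}(w;s).
\tag{5}
$$

By Proposition 1(2), the inequalities $w_d\le\rho_d^{-1}\sqrt{Y_d(w)}$ and $w_d\le\rho_d^{-2}(1-\ell_d(w))$ are equivalent, and so are the corresponding equalities. Therefore (4) has the unique positive solution $\tau=s^2\tau^{SV}$.

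The constant $\Psi_L$ depends only on the eigenvalues. The iteration for $\tau^0$ starts at $\mathbf 1$, so $C_L$ is the first term of a decreasing sequence with limit $\Psi_L$. The spectral weights add up to $D-L$. Hence, by (2), $\Psi_L$ is given by the formula for $C_L$ with $D$ replaced by $D-L$, and with the moments taken under the probabilities $\tau^0_d/(D-L)$.

## 4 Distance between partial least squares and ordinary least squares

We begin with a bound that requires no assumption on the response.

**Theorem 1.** *For every $\mathbf y$,*

$$
\Delta_L\le\Psi_L\,\|\hat\beta_{\rm OLS}\|_\Sigma^2 .
$$

*Moreover,*

$$
\frac{C_L}{L+1}\le\Psi_L<C_L,\qquad W_L\le\Psi_L\le(D-L)\,W_L .
$$

*Proof.* Let $r$ be the residual of $\mathbf 1$ with respect to $V$ at the weights $\tau^0$. For every $p\in V$, orthogonality gives $\tau_d^0r_d=\sum_j\tau_j^0r_j(e_d-p)_j$. Apply the Cauchy–Schwarz inequality and minimize over $p$ to get $(\tau^0_dr_d)^2\le\Psi_L\,Y_d(\tau^0)$. Since $Y_d(\tau^0)=(\tau_d^0)^2$,

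$$
r_d^2\le\Psi_L\qquad\text{for all }d.
\tag{6}
$$

Thus $W_L\le\Psi_L$, and the first claim follows from (1).

The leverages are positive, so $\max_d\tau^0_d<1$ and $\Psi_L<C_L$. By (6),

$$
C_L\le\sum_dr_d^2=\sum_d\tau^0_dr_d^2+\sum_d\ell_d(\tau^0)\,r_d^2\le(1+L)\Psi_L .
$$

Finally, using the minimax polynomial in $F_L(\tau^0)$ gives $\Psi_L\le W_L\sum_d\tau^0_d=(D-L)W_L$. ∎

Theorem 1 improves the bound of del Val et al. for every spectrum. It does not improve $W_L$, and no bound of this form can. To go past $W_L$ one must use the distribution of the response. Exchanging the expectation and the minimum in (1) gives the plug-in bound $F_L(\mathbb Ez^2)$, and

$$
\mathbb E\Delta_L\;\le\;F_L(\mathbb Ez^2)\;\le\;W_L\,\mathbb E\|\hat\beta_{\rm OLS}\|^2_\Sigma\;\le\;C_L\,\mathbb E\|\hat\beta_{\rm OLS}\|^2_\Sigma .
\tag{7}
$$

Since $\tau\le\mathbb Ez^2$, the quantity $\Phi_L$ is at most the smallest of these three bounds. The main theorem, proved in the Appendix, shows that it controls the distance from both sides.

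**Theorem 2.** *There is an absolute constant $c>0$ such that, in model (3), for all $\mathbf X$, $\beta_0$, $\sigma$, $\omega$ and $1\le L<M$,*

$$
\frac{c}{\log(L+1)}\,\Phi_L\;\le\;\mathbb E\,\big\|\hat\beta^{(L)}_{\rm PLS}-\hat\beta_{\rm OLS}\big\|_\Sigma^2\;\le\;\frac{9\pi}{2}\,\Phi_L .
\tag{8}
$$

*If $\beta_0=0$, the constant $9\pi/2$ can be replaced by $8/\pi$. In all cases, for $\varepsilon>0$ and $k=1,2,\dots$,*

$$
\mathbb P(\Delta_L\le\varepsilon\,\mathbb E\Delta_L)\le\sqrt{2\varepsilon},\qquad
\mathbb P(\Delta_L>4k^2\,\mathbb E\Delta_L)\le4^{-k}.
\tag{9}
$$

By (9), the estimate (8) describes a typical sample as well as the mean. The next two corollaries express it through the spectral constant $\Psi_L$.

**Corollary 1.** *For every fixed coefficient vector $\beta$ (that is, $\omega=0$),*

$$
\frac{c\,\sigma^2}{\log(L+1)}\,\Psi_L\;\le\;\mathbb E\Delta_L\;\le\;\frac{9\pi}{2}\,\Psi_L\,\big(\sigma^2+2\|\beta\|_\Sigma^2\big).
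$$

*Proof.* By scaling we may take $\sigma=1$, so that $\sum_dm_d^2=\|\beta\|^2_\Sigma$. Proposition 2(2) with $K=1$ gives $\tau^0\le\tau$, and hence $\Psi_L\le\Phi_L$.

By (4), $\rho_d^2\tau_d\le1-\ell_d(\tau)$ and $(1-\rho_d^2)\tau_d\le(1-e^{-m_d^2})(1+m_d^2)\le2m_d^2$. Adding these and summing over $d$ gives $\sum_d(\tau_d-\tau^0_d)\le2\|\beta\|_\Sigma^2$. With $r$ as in (6),

$$
\Phi_L\le\sum_d\tau_dr_d^2\le\Psi_L\big(1+2\|\beta\|^2_\Sigma\big).
$$

Now apply (8). ∎

The corresponding consequence of the bound of del Val et al. is $\mathbb E\Delta_L\le C_L(D\sigma^2+\|\beta\|_\Sigma^2)$. The lower bound in Corollary 1 provides a converse. Their squared Mahalanobis distance $\Delta_L/\sigma^2$ cannot have a small mean, for any $\beta$, unless $\Psi_L/\log(L+1)$ is small.

**Corollary 2.** *Suppose that the direction of $\mathbf X\hat\beta_{\rm OLS}$ is uniformly distributed in the column space of $\mathbf X$. Then*

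$$
\frac{c}{\log(L+1)}\,\frac{\Psi_L}{D}\;\le\;\mathbb E\,\frac{\Delta_L}{\|\hat\beta_{\rm OLS}\|^2_\Sigma}\;\le\;\frac8\pi\,\frac{\Psi_L}{D}.
$$

*Proof.* The ratio depends only on the direction of $z$, so we may take $z\sim N(0,\mathbf I)$. The ratio is then independent of $\|z\|^2$, which has mean $D$. Apply Theorem 2 with $\beta_0=0$, $\omega=0$ and $\sigma=1$. ∎

## 5 Examples

In this section the spectrum has $L+1$ distinct values $x_0,\dots,x_L$, with arbitrary multiplicities, and $\sigma=1$, $\omega=0$. Let $l_j$ be the value at zero of the $j$-th Lagrange polynomial for these nodes. The constraint $Q(0)=1$ reads $\sum_jl_jQ(x_j)=1$. Therefore

$$
F_L(w)=\Big(\sum_{j=0}^L\frac{l_j^2}{w(x_j)}\Big)^{-1},\qquad W_L=\Big(\sum_{j=0}^L|l_j|\Big)^{-2},
\tag{10}
$$

where $w(x_j)$ is the total weight of the copies of $x_j$. Formulas of this type are known; see Greenbaum (1979) and Liesen and Tichý (2004). The leverages of the copies of one eigenvalue add up to at most one, because $w_d+\eta_d\ge w(\lambda_d)$.

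We take $x_j=2+\cos(j\pi/L)$, so that the condition number is three. By the barycentric formula for these nodes (Berrut and Trefethen, 2004), $|l_j|$ is proportional to $1/x_j$ for $0<j<L$, and to $1/(2x_j)$ for $j=0,L$. In particular,

$$
\max_j|l_j|\le6\min_j|l_j|,\qquad |l_L|=3|l_0| .
\tag{11}
$$

### 5.1 A spiked spectrum

**Proposition 3.** *Let $\beta=0$ and $D>L$. Let $x_L=1$ have multiplicity $D-L$, and let the other eigenvalues be simple. Then $\mathbb E\Delta_L$ and $\Psi_L$ both lie in $[W_L,16W_L]$, while $C_L\ge(L+1)W_L/6$. If $D=L+1$, then $\mathbb E\Delta_L=\Psi_L=W_L$.*

*Proof.* A standard normal $g$ satisfies $\mathbb Ee^{-t/g^2}=e^{-\sqrt{2t}}$. Hence, for independent standard normal $g_j$ and any nonempty index set $I$, the variable $(\sum_{j\in I}l_j^2/g_j^2)^{-1}$ is distributed as $g^2(\sum_{j\in I}|l_j|)^{-2}$.

Keeping only one copy of $x_L$ in (10) gives $\mathbb E\Delta_L\ge W_L$, with equality if $D=L+1$. Dropping the term $j=L$ gives $\mathbb E\Delta_L\le(\sum_{j<L}|l_j|)^{-2}$, which is at most $16W_L$ by (11).

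The leverages of $x_0,\dots,x_{L-1}$ add up to at least $L-1$, so their spectral weights add up to at most one. By (10) and the Cauchy–Schwarz inequality, $\Psi_L\le(\sum_{j<L}|l_j|)^{-2}$. The other claims on $\Psi_L$ follow from Theorem 1. Finally,

$$
\frac{C_L}{W_L}\ge\frac{(\sum_j|l_j|)^2}{\sum_jl_j^2}\ge\frac{\sum_j|l_j|}{\max_j|l_j|}\ge\frac{L+1}{6}.\qquad∎
$$

Here the three bounds in (7) equal $C_L$, $DW_L$ and $DC_L$. They exceed the true mean by factors of order $L$, $D$ and $DL$, whereas the upper bound of Theorem 2 has the correct order. The case $D=L+1$ also shows that $8/\pi$ cannot be replaced by a number smaller than one.

### 5.2 Eigenvalues in pairs

**Proposition 4.** *Let $\beta=0$, and let each $x_j$ have multiplicity two. Then*

$$
\mathbb E\Delta_L\le\frac{144}{\log(L+2)}\,\Phi_L .
$$

*Proof.* Put $n=L+1$ and $l_*=\min_j|l_j|$. By uniqueness, the two copies of an eigenvalue have the same spectral weight, and hence the same leverage. This leverage is at most $1/2$, so $\tau^0_d\ge1/2$. By (10) and (11),

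$$
\Phi_L=\Psi_L\ge\Big(\sum_jl_j^2\Big)^{-1}\ge\frac1{36\,n\,l_*^2}.
$$

The total weights of the $x_j$ in $F_L(z^2)$ are independent exponential variables with mean two. The $i$-th smallest of them has mean $2\sum_{k=n-i+1}^n1/k\le2i/(n-i+1)$. The function $(\sum_i1/t_i)^{-1}$ is symmetric, increasing and concave. Jensen's inequality applied to the order statistics gives

$$
l_*^2\,\mathbb E\Delta_L\le\Big(\sum_{i=1}^n\frac{n-i+1}{2i}\Big)^{-1}=\frac{2}{(n+1)\sum_{k=2}^{n+1}1/k}\le\frac4{n\log(n+1)} .
$$

Combining the two displays proves the claim. ∎

Thus both sides of (8) are attained, up to absolute constants, for every $L$.

## 6 Conclusions

The moment expression of del Val et al. gives every eigenvalue the same weight. Discounting each eigenvalue by its leverage lowers the bound for all responses. Under Gaussian noise, the effective weights (4) determine the mean and the typical size of the squared distance between PLS and OLS within a factor of order $\log(L+1)$, uniformly over designs and signals. The examples show that this factor is the true range of the ratio between the two quantities.

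Gaussian noise is used in Theorem 2 to make the coordinates $z_d$ independent and to control their laws near zero. We have not treated other noise distributions, and the constant $c$ has not been optimized. When $\beta_0=0$, the best upper constant lies between $1$ and $8/\pi$, and we do not know its value.

## Appendix A. Proofs

**Proof of Proposition 1.** The residual is $w$-orthogonal to $U$, which gives part 1.

Let $p^{(1)},p^{(2)},\dots$ be a $w$-orthonormal basis of $U$. Then

$$
\frac{\ell_d}{w_d}=\sum_k\big(p^{(k)}_d\big)^2=\max\Big\{p_d^2:\ p\in U,\ \sum_jw_jp_j^2=1\Big\}=\frac1{w_d+\eta_d},
$$

and $Y_d(w)=w_d-\sum_k(w_dp_d^{(k)})^2$. This proves part 2. Adjoining $r/\sqrt R$ to the basis gives a $w$-orthonormal basis of $U'$, which proves part 4.

For part 3, minimize $\sum_{j\ne d}w_j(v_j-p_j)^2$ over $p\in U$ with $p_d=x$. The result has the form $R_*+\eta_d(x-x_*)^2$, with $R_*$ and $x_*$ free of $w_d$. Adding $w_d(v_d-x)^2$ and minimizing over $x$ gives

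$$
r_d=\frac{\eta_d(v_d-x_*)}{w_d+\eta_d},\qquad R=R_*+\frac{w_d\eta_d}{w_d+\eta_d}(v_d-x_*)^2 .
$$

Both claims follow. ∎

Weights outside $J$ do not affect $R_U$. Whenever residuals or leverages are taken at $\tau^U$, we replace its zero entries by ones.

**Proof of Proposition 2.** The map $T_U$ is nondecreasing, its values vanish outside $J$, and $T_U(a)\le a$. For $d\in J$ we have $Y_d(\varepsilon\mathbf 1_J)=\varepsilon Y_d(\mathbf 1)>0$. Hence $T_U(\varepsilon\mathbf 1_J)\ge\varepsilon\mathbf 1_J$ for small $\varepsilon>0$. The iterates from $a$ therefore decrease and stay above $\varepsilon\mathbf 1_J$. By continuity, their limit $\tau=\tau^U$ is a fixed point. If $w\le t\tau$ on $J$ with $t\ge1$, then $T_U(w)\le\sqrt t\,\tau$, which gives the rate.

In part 2, the hypothesis forces $w_d=0$ outside $J$. Suppose that $t=\max_{j\in J}w_j/\tau_j$ exceeds one, and that it is attained at $d$. Then $\tau_d<w_d\le a_d$, so $\rho_d^2\tau_d^2=Y_d(\tau)$. Consequently

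$$
t^2\,Y_d(\tau)=\rho_d^2w_d^2\le K\,Y_d(w)\le Kt\,Y_d(\tau),
$$

and $t\le K$. This proves part 2. The case $K=1$ gives the uniqueness in part 1.

In part 3, let primes refer to $U'$. Since $Y'_d\le Y_d$, part 2 gives $\tau'\le\tau$. Hence $Y'_d(\tau')\le Y_d(\tau)$. Put $h_d=1-\ell_d(\tau)$. The fixed-point equation and Proposition 1(2) give

$$
h_d=\max\big\{Y_d(\tau)/a_d,\ \rho_d\sqrt{Y_d(\tau)}\big\},
$$

where both sides vanish outside $J$. The same formula holds for $h_d'$. It follows that $h'\le h$, while $\sum_d(h_d-h'_d)=\dim U'-\dim U=1$.

We always have $h_d\ge\rho_d^2\tau_d$. For $d\in A$ we have $\tau'_d<a_d$, so $h'_d=\rho_d^2\tau'_d<\rho_d^2\tau_d/2$. Thus $\sum_{d\in A}\rho_d^2\tau_d/2\le1$. ∎

The proof of Theorem 2 uses four lemmas. In Lemmas 1, 3 and 4, $g\sim N(m,1)$, and by symmetry we take $m\ge0$. We write $a=1+m^2$ and $\rho=e^{-m^2/2}\le a^{-1/2}$. The density and the survival function of $|g|$ are

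$$
f(t)=\sqrt{2/\pi}\;\rho\,\cosh(mt)\,e^{-t^2/2},\qquad G(t)=\mathbb P(|g|>t),\qquad t\ge0 .
$$

The letter $\kappa$ denotes an absolute constant whose value may change from line to line.

**Lemma 1.** *For $t\ge0$ and $k\ge1$, we have $f(t)\ge f(0)G(t)$ and $G(kt)\le G(t)^k$.*

*Proof.* The function $(\log f)'(t)=m\tanh(mt)-t$ is concave on $[0,\infty)$, vanishes at zero and tends to $-\infty$. Let $t_0$ be a point where it is maximal. On $[0,t_0]$ the density $f$ is nondecreasing, and hence so is $f/G$. On $[t_0,\infty)$ the density is log-concave, so $G(t)/f(t)=\int_0^\infty f(t+u)/f(t)\,du$ is nonincreasing.

Thus $f/G$ is nondecreasing on $[0,\infty)$, which gives the first claim. It also shows that $-\log G$ is convex. Since $-\log G(0)=0$, the second claim follows. ∎

**Lemma 2.** *Let $g_d\sim N(m_d,1)$ be independent, $\delta\ge0$ and $w_d=g_d^2+\delta^2$. Let $Z=\varphi(w)$, where $\varphi\ge0$ is measurable, nondecreasing and homogeneous of degree one, and suppose that $0<\mathbb EZ<\infty$. Then, for $t,\varepsilon>0$ and $k=1,2,\dots$,*

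$$
\mathbb P(Z>k^2t)\le\mathbb P(Z>t)^k,\qquad
\mathbb P(Z\le\varepsilon\,\mathbb EZ)\le\sqrt{2\varepsilon},\qquad
\mathbb P(Z>4k^2\,\mathbb EZ)\le4^{-k}.
$$

*Proof.* For $t\ge\delta^2$, Lemma 1 gives

$$
\mathbb P(w_d>k^2t)\le\mathbb P\big(|g_d|>k\sqrt{t-\delta^2}\big)\le\mathbb P(w_d>t)^k.
$$

For $t<\delta^2$ the right-hand side equals one. Since coordinates are independent, $w/k^2$ can be coupled below the coordinatewise minimum of $k$ independent copies of $w$. If $\varphi$ exceeds $t$ at that minimum, it exceeds $t$ at every copy. This proves the first inequality. The third follows from it and Markov's inequality.

If $p=\mathbb P(Z\le t)>0$, then

$$
\mathbb EZ\le t\sum_{k\ge0}(2k+1)(1-p)^k\le2t/p^2 .
$$

Taking $t=\varepsilon\,\mathbb EZ$ proves the second inequality. ∎

**Lemma 3.** *For $\eta>0$, let*

$$
\alpha(\eta)=\mathbb E\frac{g^2}{g^2+\eta},\qquad\gamma(\eta)=\mathbb E\frac{g^2}{(g^2+\eta)^2}.
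$$

*Then $\alpha^2\le a\gamma$ and $\rho^2\alpha^3\le K\eta\gamma^2$, with $K=9\pi/2$. If $m=0$, one can take $K=8/\pi$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality. For the second, put $x=\sqrt\eta$ and change variables to $u=t^2/(t^2+x^2)$, noting that $t/x\ge\sqrt u$. Then $\alpha=\int_0^1G(t(u))\,du$, and by Lemma 1,

$$
2x\gamma=\int_0^1\frac{t(u)}{x}f(t(u))\,du\ge f(0)\int_0^1\sqrt u\,G(t(u))\,du\ge f(0)\int_0^\alpha\sqrt u\,du=\tfrac23f(0)\,\alpha^{3/2}.
$$

The last inequality holds because $G(t(u))$ lies in $[0,1]$ and has integral $\alpha$. Since $f(0)^2=2\rho^2/\pi$, we obtain $K=9\pi/2$.

Now let $m=0$ and $I_n(x)=\int_0^\infty t^ne^{-xt-t^2/2}\,dt$. Then $I_n'=-I_{n+1}$. Integration by parts gives $I_1=1-xI_0$, and $I_{n+1}=nI_{n-1}-xI_n$ for $n\ge1$. From the identity $x^2/(g^2+x^2)=x\int_0^\infty e^{-xt}\cos(gt)\,dt$ we get $\alpha=I_1$. Differentiating in $x$ gives $2x\gamma=I_2$.

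The recurrence and the Cauchy–Schwarz inequality give $3I_2^2-2I_1I_3=I_2I_4-I_3^2\ge0$. This says that $I_1^3/I_2^2$ is nonincreasing. Its value at zero is $2/\pi$, so $\alpha^3\le(8/\pi)\eta\gamma^2$. ∎

**Lemma 4.** *Let $0<\delta\le1$ and $w=g^2+\delta^2$. Let $q=q(w)$ be a nonnegative measurable function.*

1. *If $q\le w^{-1/2}$, then $\mathbb Eq\le2\rho\log(3/\delta)+\kappa\sqrt{\mathbb E[wq^2]/a}$.*
2. *If $\theta>0$ and $\sup_{[0,4\theta]}q\le5\inf_{[0,4\theta]}q$, then $(\mathbb Eq)^2\le\kappa\,(a^{-1}+\rho\,\theta^{-1/2})\,\mathbb E[wq^2]$.*
3. *For every $\eta\ge0$, we have $\delta\,\mathbb E[1/(w+\eta)]\le10\,\mathbb E[w/(w+\eta)]$.*

*Proof.* We first note that

$$
f\le2\rho\ \text{ on }[0,a^{-1/2}],\qquad \mathbb E\big[g^{-2};\,|g|>a^{-1/2}\big]\le\kappa/a .
\tag{12}
$$

The first bound holds because $mt\le1$ on that interval. If $m\le1$, the expectation is at most $a\le4/a$. If $m>1$, splitting at $|g|=m/2$ bounds it by $4/m^2+ae^{-m^2/8}\le\kappa/a$.

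For part 1, the event $|g|\le a^{-1/2}$ contributes at most $2\rho\int_0^1(t^2+\delta^2)^{-1/2}dt\le2\rho\log(3/\delta)$. On its complement, use the Cauchy–Schwarz inequality and (12).

For part 2, let $t=\min\{\theta,a/8\}$ and $p=\mathbb P(w\le t)$. Lemma 2, applied to $Z=w$, gives $p\le1/2$ and

$$
\mathbb P(t<w\le4t)\ge(1-p)-(1-p)^2\ge p/2 .
$$

By the assumption on $q$, it follows that $t\,\mathbb E[q^2;w\le t]\le50\,\mathbb E[wq^2]$. Hence $\mathbb E[\max(w,t)\,q^2]\le51\,\mathbb E[wq^2]$. On the other hand, by (12) and $\rho\le a^{-1/2}$,

$$
\mathbb E\frac1{\max(w,t)}\le\frac\kappa a+2\rho\int_0^\infty\frac{du}{\max(u^2,t)}=\frac\kappa a+\frac{4\rho}{\sqrt t}\le\kappa\Big(\frac1a+\frac\rho{\sqrt\theta}\Big).
$$

The Cauchy–Schwarz inequality gives the claim.

For part 3, the density of $g$ is at most $(2\pi)^{-1/2}$, so $\mathbb E[1/w]\le\sqrt{\pi/2}/\delta$. Therefore

$$
\delta\,\mathbb E\frac{1+\eta}{w+\eta}\le\delta\,\mathbb E\Big[1+\frac1w\Big]\le3,\qquad
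\mathbb E\frac{(1+\eta)w}{w+\eta}\ge\mathbb P(|g|\ge1)\ge0.3 .\qquad∎
$$

**Proof of Theorem 2.** Put $g_d=z_d/s_d$. By (1) and (5),

$$
\Delta_L=R_{SV}(g^2;s),\qquad\Phi_L=R_{SV}(\tau^{SV};s).
$$

The tail bounds (9) follow from Lemma 2. Below we use repeatedly that $\eta_d$, $\eta_d'$ and $b_d$ are functions of the weights other than $w_d$, and so are independent of $w_d$.

*Upper bound.* Let $U=SV$ and $w=g^2$. Almost surely $w>0$ and $\eta_d>0$ for all $d$. Let $\alpha_d$ and $\gamma_d$ be the functions of Lemma 3 for $g_d$, evaluated at $\eta_d$. Define the deterministic weights

$$
\bar w_d=\mathbb E[\alpha_d^2/\gamma_d]\le a_d .
$$

Fix any $v\in\mathbb R^D$, and write $R=R_U(w;v)$, which has finite mean. Conditioning on the other weights and using Proposition 1(3) gives

$$
\mathbb E|w_dr_d|=\mathbb E\big[|b_d|\alpha_d\big]\le\big(\bar w_d\,\mathbb E[b_d^2\gamma_d]\big)^{1/2}=\big(\bar w_d\,\mathbb E[w_dr_d^2]\big)^{1/2}.
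$$

By Proposition 1(1), every fixed $p\in U$ satisfies

$$
\mathbb ER=\sum_d(v_d-p_d)\,\mathbb E[w_dr_d]\le\Big(\sum_d\bar w_d(v_d-p_d)^2\Big)^{1/2}(\mathbb ER)^{1/2}.
$$

Minimizing over $p$, we obtain

$$
\mathbb E\,R_U(w;v)\le R_U(\bar w;v)\qquad\text{for every }v .
\tag{13}
$$

Now use Jensen's inequality, Lemma 3, Proposition 1(2) and (13) with $v=e_d$:

$$
\rho_d^2\bar w_d^2\le\mathbb E\big[\rho_d^2\alpha_d^4/\gamma_d^2\big]\le K\,\mathbb E[\eta_d\alpha_d]=K\,\mathbb E\,Y_d(w)\le K\,Y_d(\bar w).
$$

Proposition 2(2) gives $\bar w\le K\tau^U$. Then (13) with $v=s$ gives $\mathbb E\Delta_L\le K\Phi_L$. Here $K=9\pi/2$ in general, and $K=8/\pi$ when $\beta_0=0$.

*Lower bound.* Fix $0<\delta\le1$, and now let $w_d=g_d^2+\delta^2$. Define

$$
\Gamma=\sup_{U,v}\ R_U(\tau^U;v)^{1/2}\;\mathbb E\big[R_U(w;v)^{-1/2}\big],
$$

where the supremum is over all admissible $U\subset\mathbb R^D$ and all $v\notin U$. It is finite, because $w_d\ge\delta^2$ and $\tau^U\le a$. We shall bound $\Gamma$ in terms of its own square root.

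*Step 1: two preliminary relations.* Let $U$ be admissible and $e_d\notin U$. Since $\eta_d\ge R_U(w;e_d)$, the definition of $\Gamma$ and the fixed-point equation give

$$
\frac1{a_d}+\rho_d\,\mathbb E\big[\eta_d^{-1/2}\big]\le\frac1{a_d}+\frac{\rho_d\,\Gamma}{\sqrt{Y_d(\tau^U)}}\le\frac{1+\Gamma}{\tau^U_d}.
\tag{14}
$$

Next, fix an admissible $U$ and a vector $v\notin U$. For the rest of the proof, write $\tau=\tau^U$, $\Phi=R_U(\tau;v)>0$ and $R=R_U(w;v)$. Let $r^*$ and $r$ be the residuals of $v$ at the weights $\tau$ and $w$. Define the deterministic numbers $\zeta_d=\tau_dr_d^*/\Phi$ for $d\in J$. Proposition 1(1), applied at the weights $\tau$, gives

$$
\sum_{d\in J}\frac{\zeta_d^2}{\tau_d}=\frac1\Phi,\qquad\sum_{d\in J}\zeta_dr_d=1 .
\tag{15}
$$

*Step 2: the bound on $\Gamma$.* Put $q_d=|r_d|/\sqrt R$ and $\nu_d=\mathbb E[w_dq_d^2]$. Then $q_d\le w_d^{-1/2}$ and $\sum_d\nu_d=1$. Let primes refer to the admissible subspace $U'=U+\operatorname{span}\{v\}$, and let $A\subseteq J$ be the set in Proposition 2(3).

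Suppose first that $d\in J\setminus A$. Then $\tau'_d\ge\tau_d/2>0$, so $e_d\notin U'$ and $0<\eta_d'\le\eta_d$. By Proposition 1(4),

$$
q_d^2=\frac{\eta_d-\eta'_d}{(w_d+\eta_d)(w_d+\eta_d')}.
$$

As a function of $w_d$, the variable $q_d$ therefore satisfies the assumption of Lemma 4(2) with $\theta=\eta'_d$. Apply that lemma conditionally on the other weights, then the Cauchy–Schwarz inequality, and then (14) for $U'$. This gives

$$
(\mathbb Eq_d)^2\le\kappa\,\frac{(1+\Gamma)\,\nu_d}{\tau'_d}\le2\kappa\,\frac{(1+\Gamma)\,\nu_d}{\tau_d}.
$$

Suppose now that $d\in A$. Apply Lemma 4(1) conditionally, then Jensen's inequality and $\tau_d\le a_d$. This gives

$$
\mathbb Eq_d\le2\rho_d\log(3/\delta)+\kappa\sqrt{\nu_d/\tau_d}.
$$

By (15), $R^{-1/2}\le\sum_{d\in J}|\zeta_d|\,q_d$. Take expectations and use the Cauchy–Schwarz inequality with (15):

$$
\mathbb E\big[R^{-1/2}\big]\le\Phi^{-1/2}\Big[\,2\log(3/\delta)\Big(\sum_{d\in A}\rho_d^2\tau_d\Big)^{1/2}+\kappa\sqrt{1+\Gamma}\,\Big].
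$$

The sum over $A$ is at most two, by Proposition 2(3). Taking the supremum over $U$ and $v$ gives $\Gamma\le2\sqrt2\,\log(3/\delta)+\kappa\sqrt{1+\Gamma}$. Since $\Gamma$ is finite,

$$
1+\Gamma\le\kappa\log(3/\delta).
\tag{16}
$$

*Step 3: the mean for $\delta>0$.* For $d\in J$, the function $|r_d|=|b_d|/(w_d+\eta_d)$ satisfies the assumption of Lemma 4(2) with $\theta=\eta_d$. Arguing as in Step 2, with (14) for $U$, we get

$$
(\mathbb E|r_d|)^2\le\kappa(1+\Gamma)\,\mathbb E[w_dr_d^2]/\tau_d .
$$

By (15) and the Cauchy–Schwarz inequality,

$$
1\le\Big(\sum_{d\in J}|\zeta_d|\,\mathbb E|r_d|\Big)^2\le\kappa(1+\Gamma)\,\frac{\mathbb ER}{\Phi}.
$$

Together with (16), this yields

$$
\mathbb ER\ge\frac{\Phi}{\kappa\log(3/\delta)} .
\tag{17}
$$

*Step 4: removal of $\delta$.* Take $U=SV$ and $v=s$, so that $\Phi=\Phi_L$ and $\dim U'=L+1$. Write $R_\delta$ for $R$. Then $R_0=\Delta_L$ is positive almost surely, and $R_\delta$ is continuous and nondecreasing in $\delta\ge0$. By Proposition 1(3) and 1(4),

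$$
0\le\frac{d}{d\delta}\log R_\delta=2\delta\sum_d\frac{r_d^2}{R_\delta}\le2\delta\sum_d\frac1{w_d+\eta_d'} .
$$

By Lemma 4(3), applied conditionally, the right-hand side has mean at most $20\,\mathbb E\sum_d\ell'_d(w)=20(L+1)$. Tonelli's theorem then gives

$$
\mathbb E\log(R_\delta/R_0)\le20(L+1)\,\delta .
$$

Choose $\delta=1/(80(L+1))$. Markov's inequality gives $\mathbb P(R_\delta>eR_0)\le1/4$, and Lemma 2 gives $\mathbb P(R_\delta\le\mathbb ER_\delta/8)\le1/2$. Hence $R_0\ge\mathbb ER_\delta/(8e)$ with probability at least $1/4$. By (17),

$$
\mathbb E\Delta_L\ge\frac{\mathbb ER_\delta}{32e}\ge\frac{\Phi_L}{\kappa\log(240(L+1))}\ge\frac{c\,\Phi_L}{\log(L+1)} .\qquad∎
$$
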